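# Minimax Optimal Regret for Delayed Observations under Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of delayed state observation in reinforcement learning with linear function approximation. Consider a linear Markov decision process (MDP) with $d$ features, $A$ actions and horizon $H$, in which every state is seen $D\ge1$ steps late. We give an algorithm whose regret over $K$ episodes is $O\big((DH)^{1/4}\sqrt{dH^3K\log(dHAK)}\big)$, plus a term polynomial in $d,H,A$ and $\log K$. Neither term depends on the number of states. We also prove a lower bound of $\Omega\big((DH)^{1/4}\sqrt{dH^3K\log A}\big)$ when $A\ge(dH)^2$ and $D\log A\lesssim d$. The $\sqrt D$ law of tabular MDPs therefore fails under function approximation: one step of delay raises the horizon exponent from $3/2$ to $7/4$, while further delay costs only a fourth root. The upper bound rests on an unbiased regression estimator whose weights depend on the observed next state.

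## 1 Introduction

A controller acting on a physical system rarely sees the present state. Sensing and communication take time, so each action is based on an observation that is several steps old. Such systems also have too many states to enumerate, and reinforcement learning (RL) handles them through function approximation. The two difficulties occur together, but their theory has developed separately.

For tabular MDPs the cost of delay is now understood. Lee and Jamieson (2026), improving on Chen et al. (2023), showed that a delay of $D$ steps multiplies the minimax regret by $\sqrt D$, up to logarithms, until $D$ reaches the branching factor. They suggest that their approach extends beyond the tabular case. For linear MDPs without delay, the minimax regret is $\tilde\Theta(d\sqrt{H^3K})$ (Zhou et al., 2021; He et al., 2023; Agarwal et al., 2023). A natural guess is that delay again costs a factor of at most $\sqrt D$. We show that this guess is false and find the correct rate.

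Our contributions are the following.

- We give an algorithm for delayed linear MDPs whose leading regret term is $\tilde O\big((DH)^{1/4}\sqrt{dH^3K}\big)$, for every delay $1\le D\le H$ (Theorem 1).
- We prove a matching lower bound for $A\ge (dH)^2$ and $D\log A\lesssim d$ (Theorem 2). To our knowledge, this is the first minimax rate for delayed observations with function approximation.
- We show that a single step of delay can cost a factor $H^{1/4}$, even with time-homogeneous transitions (Theorem 3). Hence no reduction to undelayed learning can lose only a function of $D$.
- We introduce *outcome-weighted regression*. It estimates exponentially many value functions from one dataset, a task for which inverse-variance weighting breaks down.

### 1.1 Related Work

**MDPs with delayed observations.** State augmentation and the NP-hardness of planning are due to Katsikopoulos and Engelbrecht (2003) and Walsh et al. (2009), among others. The regret bounds of Chen et al. (2023) and Lee and Jamieson (2026) allow stochastic delays but grow polynomially with the number of states. Our lower bound borrows the idea of Lee and Jamieson's CodeMDP, in which the agent commits to a codeword before seeing which bit is tested.

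**Linear MDPs.** Jin et al. (2020) gave an optimistic algorithm with $\sqrt K$ regret. He et al. (2023) and Agarwal et al. (2023) reached the optimal undelayed rate by inverse-variance weighting. For time-homogeneous transitions, Zhang et al. (2024) obtained regret that is linear in $H$, up to logarithms, in our normalization.

**Delayed feedback.** Kuang et al. (2023) and Kulkarni et al. (2026) study linear MDPs in which data reach the learner late. Their policies still see the current state, so the obstruction found here does not arise.

**Techniques.** We use several known devices:

- reference value functions (Zhang et al., 2020);
- bonuses as exploration rewards (Wang et al., 2020);
- uncertainty-dependent regression weights (He et al., 2022);
- the epoch induction of Agarwal et al. (2014);
- the waiting state of Domingues et al. (2021) and the rare transitions of Zhou et al. (2021).

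## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$, $a_+=\max\{a,0\}$ and $\|v\|_M=\sqrt{v^\top Mv}$. The pseudoinverse of $M$ is $M^\dagger$, and $\mathrm{clip}(x;a,b)$ is the projection of $x$ onto $[a,b]$. The symbols $O$ and $\Omega$ hide absolute constants only.

### 2.2 Linear Markov Decision Process

An episodic MDP has a finite but arbitrarily large state space, $A\ge2$ actions, horizon $H\ge2$ and a fixed initial state $s_1$. The rewards $r_h(s,a)\in[0,1]$ are known, as in He et al. (2023) and Lee and Jamieson (2026).

**Assumption 1.** There are known features $\phi_h(s,a)\in\mathbb R^d$ and unknown vectors $\mu_h(s')\in\mathbb R^d$ with $P_h(s'\mid s,a)=\langle\phi_h(s,a),\mu_h(s')\rangle$.

No norm conditions are needed. After a known change of coordinates (Lemma 11), we have $\|\phi_h\|_2\le1$, and for every $f$ we have $P_hf=\langle\phi_h,w_f\rangle$ with $\|w_f\|_2\le\sqrt d\,\|f\|_\infty$.

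## 3 Problem Setting

We consider a known constant delay $D\in[H]$. When the agent chooses $a_h$, it knows its own earlier actions and the states $s_1,\dots,s_{\max\{1,h-D\}}$. The whole trajectory is revealed when the episode ends.

A *policy* is any randomized, history-dependent rule that obeys this restriction. In particular, mixtures of policies are policies. Let $J(\pi)$ be the expected total reward of $\pi$, and let $\Delta(\pi)=\max_{\pi'}J(\pi')-J(\pi)$. If $\pi^k$ is played in episode $k$, the regret is
$$\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K\Delta(\pi^k).$$

**Remark 1.** Linear Bellman completeness, the usual weakening of Assumption 1, does not suffice under delay. Take $H=3$ and $D=1$. Let $s_2$ be uniform on $2K$ states, and let $s_3=F(s_2)\in\{\pm1\}$ for a uniformly random function $F$. The only reward is $(1+s_3a_3)/2$, where $a_3\in\{\pm1\}$. The features $\phi_1=\phi_2=(1,0)$ and $\phi_3=(1,sa)$ are Bellman complete, because $\max_a\langle\phi_3(s,a),w\rangle$ does not depend on $s$. The optimal value is $1$. However, $s_2$ is new with probability at least $1/2$ in every episode, so every algorithm has regret at least $K/4$ on average over $F$.

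## 4 Algorithm

The algorithm works in an augmented MDP without delay. It first computes a rough reference value function. It then estimates the Bellman residual of that function in phases of increasing accuracy.

### 4.1 Augmented Markov Decision Process

Prepend $D$ steps in which the state stays at $s_1$, the actions are fixed and the reward is zero. This at most doubles the horizon, which we still call $H$. Divide the rewards by $H$, so that values lie in $[0,1]$. These conventions apply in Sections 4 and 7 and in Appendices A and B.

The augmented state is $x_h=(s_h,a_h,\dots,a_{h+D-1})$. At $x_h$ the agent chooses $a_{h+D}$, which gives the pair $z_h=(x_h,a_{h+D})$. Actions with index above $H$ are ignored. The next augmented state is
$$x_{h+1}=(s_{h+1},q(z_h)),\qquad\text{where } q(z_h)=(a_{h+1},\dots,a_{h+D})$$
is the *queue*. We consider only queues consistent with the fixed initial actions.

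We regard the step $h$ as part of $x$ and $z$. We write $\phi(z)$, $r(z)$ and $P(\cdot\mid z)$ for the quantities attached to $(s_h,a_h)$, and we put
$$Pf(z)=\sum_{s'}P(s'\mid z)f(s',q(z)),\qquad \pi[g]=\mathbb E^\pi\sum_{h=1}^Hg(z_h).$$

### 4.2 Outcome-Weighted Regression

A warm-up provides a reference value $V(x)\in[0,1]$ and an approximation $c(z)\in[0,1]$ of $PV(z)$. For $z=(x,a)$, define
$$f_z(s')=V(s',q(z))-c(z),\qquad e(z)=PV(z)-c(z),\qquad R(z)=r(z)+c(z)-V(x).$$
Telescoping gives
$$J(\pi)=V(x_1)+\pi[R+e],\tag{1}$$
where $R$ is known and $e$ is not. The warm-up also provides $\sigma(z)\in[\sigma_0,1]$, with $\sigma_0=\sqrt{D/H}$, such that
$$\sum_{s'}P(s'\mid z)f_z(s')^2\le\sigma(z)^2.\tag{2}$$

Without delay, one would weight each sample by its inverse variance. With delay, a sample has a different variance for each of the $A^D$ queues, and the law of total variance controls only the queue that was played. We use weights that depend on the next state instead.

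Given samples $(z_i,s_i')_{i\in[m]}$ from one step, put $\psi_i=\phi(z_i)$ and
$$\omega_i(s')=1+\frac{f_{z_i}(s')^2}{\sigma(z_i)},\qquad \Sigma(s')=\sum_{i=1}^m\omega_i(s')\psi_i\psi_i^\top,\qquad \Sigma_0=\sum_{i=1}^m\psi_i\psi_i^\top .$$
For a threshold $L$, call $z$ *covered* if $\phi(z)$ lies in the range of $\Sigma_0$ and $\|\phi(z)\|^2_{\Sigma_0^\dagger}\le L/m$. Define
$$X_i(z)=\mathbf 1\{z\text{ covered}\}\;\omega_i(s_i')\,\psi_i^\top\Sigma(s_i')^\dagger\phi(z)\,f_z(s_i'),$$
$$\hat e(z)=\sum_iX_i(z),\qquad \hat v(z)=\sum_iX_i(z)^2.\tag{3}$$
Here $\hat e$ estimates $e$, and $\hat v$ measures the noise in that estimate.

### 4.3 Algorithm

**Algorithm 1 (informal).** Run the warm-up. Then repeat the following in phases whose lengths grow by a factor of four.

1. Collect $T$ batches and compute (3) on each. The policy for a batch approximately maximizes the current estimate of $J$, plus an entropy term, plus a bonus on pairs for which earlier batches were noisy.
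2. Explore further the pairs that some batches failed to cover, and estimate $e$ there by ridge regression.
3. Average these estimates to update the estimate of $e$.

Appendix A gives the full procedure.

## 5 Theoretical Guarantees

Let $\iota=\log(dHAK)$.

**Theorem 1.** Under Assumption 1, for every $1\le D\le H$, Algorithm 1 satisfies
$$\mathrm{Reg}(K)=O\Big((DH)^{1/4}\sqrt{dH^3K\iota}\Big)+\mathrm{poly}(d,H,A,\iota).$$

**Discussion of Theorem 1.** The factor $(DH)^{1/4}$ is the geometric mean of $\sqrt D$ and $\sqrt H$. It agrees with the tabular factor $\sqrt D$ only when $D$ is of order $H$. The bound needs no simulator and no reachability assumption.

The result is statistical. Like the tabular algorithms, ours plans in the augmented MDP and takes time exponential in $D$. The additive polynomial has a large degree, given in Appendix A, which we have not optimized.

## 6 Regret Lower Bound

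**Theorem 2.** There is an absolute constant $C$ with the following property. Let
$$\tilde D=\min\{D,\ \lfloor H/4\rfloor,\ \lfloor d/(C\log A)\rfloor\}.$$
Suppose $\tilde D\ge1$, $A\ge(dH)^2$ and $K\ge dH^2\log A$. For every algorithm there is a linear MDP with delay $D$ on which
$$\mathrm{Reg}(K)=\Omega\Big((\tilde DH)^{1/4}\sqrt{dH^3K\log A}\Big).$$

Under these conditions, if $D\le d/(C\log A)$ and $K$ exceeds a polynomial in $d,H,A$, then Theorems 1 and 2 differ by a factor $O(\sqrt{1+\log K/\log A})$.

Taking $D=1$ and $\log A$ of order $d$ gives $\Omega(dH^{7/4}\sqrt K)$. Without delay, regret $\tilde O(dH^{3/2}\sqrt K+d^7H^8)$ is achievable for every $A$ (He et al., 2023). Thus one step of delay costs a factor $H^{1/4}$, up to logarithms. The same loss occurs with time-homogeneous transitions, where the tabular rate $\tilde\Theta(H\sqrt{DSAK})$ for $S$ states is linear in $H$.

**Theorem 3.** Under the conditions of Theorem 2, for every algorithm there is a time-homogeneous linear MDP with delay $D$ on which $\mathrm{Reg}(K)=\Omega(H^{5/4}\sqrt{dK\log A})$.

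The hard instance consists of about $G^2=H/D$ blocks. In each block the agent plays an action from one of $G$ groups, which can trigger one of $G$ outcomes. Before seeing the result, the agent must name an outcome. If the named outcome occurs, a slightly favorable bet is settled and play ends. To keep an edge in every block, the agent should name the outcome that its own group makes rare.

Information about the bets is then scarce. An action gives accurate information about its own rare outcome, but noisy information about all the others. On average, a factor $G$ of the information is lost, which costs $(H/D)^{1/4}$ in regret. A hidden codeword contributes another factor $\sqrt{D\log A}$. Appendix C contains the proofs.

## 7 Proof Sketch: Estimating Many Value Functions from One Dataset

The main property of the estimator (3) is the following.

**Lemma 1.** Let $z_0,z_1,\dots,z_m$ be i.i.d. pairs from one step, and draw $s_i'\sim P(\cdot\mid z_i)$ independently. Suppose that (2) holds and $2\sqrt HL\le m$. Form (3) from samples $1,\dots,m$. Then:

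(a) $\mathbb E[\hat e(z)\mid z_1,\dots,z_m]=e(z)$ for every covered $z$.

(b) $|X_i(z)|\le2\sqrt{HL/m}$ and $\hat v(z)\le4dHL/m$ for every $z$.

(c) $\mathbb E[\hat v(z_0)/\sigma(z_0)]\le16d/m$ and $\mathbb P(z_0\text{ is not covered})\le2d/L$.

So on the sampling distribution the estimator has variance about $\sigma d/m$. This lies between the $d/m$ of ordinary least squares and the $\sigma^2d/m$ that is available without delay. A no-regret argument over the $T$ batches extends this bound to all near-optimal policies.

It remains to control the error for all policies at once. For pairs with $\sigma=\sigma_0$, we take a union bound over whole action sequences, which costs $\sigma_0H\log A$. For pairs with $\sigma>\sigma_0$, we take a union bound over queues at each step. The law of total variance bounds the expected sum of these $\sigma$ by $2/\sigma_0$, so they cost about $D\log A/\sigma_0$. The choice $\sigma_0=\sqrt{D/H}$ balances the two costs at $\sqrt{DH}\log A$. The squared error after $n$ episodes is therefore of order $\sqrt{DH}\,\iota\cdot dH/n$, which leads to Theorem 1.

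## 8 Conclusion

We have found the minimax regret of linear MDPs with delayed observations. Its dependence on the delay and the horizon differs from the tabular one, because delay forces one dataset to serve many value functions with different variances. The exact rate remains open for small action sets, for delays much longer than $d$, for stochastic delays and for time-homogeneous transitions. Reducing the additive term in Theorem 1 is also open.

## A Full Algorithm

**Parameters.** For a large absolute constant $C_0$ and $j\ge0$, set
$$\zeta=\lceil C_0d^2AH\iota\rceil,\qquad T=\zeta^{13},\qquad m_j=4^j\lceil\sqrt{DH}\,dH\iota\,T^7\rceil,\qquad n_j=Tm_j,$$
$$\varepsilon_j=\big(\sqrt{DH}\,dH\iota/n_j\big)^{1/2},\qquad N_0=\lceil\zeta^6/\varepsilon_0^2\rceil .$$
Then $T^{-4}/2\le\varepsilon_0\le T^{-4}$, $\varepsilon_j=2^{-j}\varepsilon_0\ge n_j^{-1/2}$ and $n_1\le N_0\le5\zeta^{110}$. The additive term in Theorem 1 is $O(HN_0)$.

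For $\tau>0$, let $\mathrm{smax}_\tau Q(x)=\tau\log\big(\frac1A\sum_ae^{Q(x,a)/\tau}\big)$, and let $\mathrm{smax}_0Q(x)=\max_aQ(x,a)$. All value functions vanish at step $H+1$.

**Subroutine $\mathrm{Explore}(N,G,\alpha,\tau)$.** The inputs are a number of episodes $N$, a known reward $G(z)$, a function $\alpha(z)\in[0,16]$ and a temperature $\tau\ge0$. The subroutine also uses a triple $(\bar u,\bar U,\upsilon)$, specified below.

For each step separately, let $\psi_i$ and $s_i'$ be the feature and the next state in episode $i$ of this call. Define two regressions:
$$\bar\Lambda_k=I+\sum_{i<k}\psi_i\psi_i^\top,\qquad \bar P_kf(z)=\phi(z)^\top\bar\Lambda_k^{-1}\sum_{i<k}\psi_if(s_i',q(z)),$$
$$\Lambda_k=I+\sum_{i<k}\lambda_i\psi_i\psi_i^\top,\qquad \hat P_kf(z)=\phi(z)^\top\Lambda_k^{-1}\sum_{i<k}\lambda_i\psi_if(s_i',q(z)),$$
where $\lambda_i=N\wedge\|\psi_i\|_{\Lambda_i^{-1}}^{-1}$. Put
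$$u_k=\bar u\wedge\zeta\|\phi\|_{\bar\Lambda_k^{-1}},\qquad G_k=G+\alpha u_k,\qquad\beta=\zeta\sqrt{N\upsilon}+\zeta^2 .$$
In episode $k$, compute backward in the step
$$Q_k=G_k+\hat P_kW_k+\beta\|\phi\|_{\Lambda_k^{-1}},\qquad W_k=\mathrm{clip}(\mathrm{smax}_\tau Q_k;-\bar U,\bar U).$$
Play $\pi_k(a\mid x)\propto e^{Q_k(x,a)/\tau}$, or play greedily if $\tau=0$. Return the uniform mixture of $\pi_1,\dots,\pi_N$.

**Warm-up.** Run $\mathrm{Explore}(N_0,0,1,0)$ with $(\bar u,\bar U,\upsilon)=(1,H,H^2)$. Let $u=u_{N_0+1}$ and $\bar P=\bar P_{N_0+1}$. Going backward, define at step $h$
$$c=\mathrm{clip}\big(\bar PV;0,\tfrac{H-h}H\big),\qquad V(x)=\max_a(r+c)(x,a),$$
$$U(x)=(H-h+1)\wedge\max_a\big\{(H+1)u+\mathrm{clip}(\bar PU;0,H)\big\}(x,a),$$
$$g=\mathrm{clip}\big(\bar P(V^2);0,1\big)-c^2+3u,\qquad\sigma^2=\mathrm{clip}(g;\sigma_0^2,1).$$
All later calls use $(\bar u,\bar U,\upsilon)=\big(u,\ 21(U+H\sqrt{\varepsilon_0}),\ \zeta^2\varepsilon_0\big)$. In every call, $\bar U\le\zeta$. Set $\tilde e_0=0$.

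**Phase $j=1,2,\dots$** Write $m,n,\varepsilon$ for $m_j,n_j,\varepsilon_j$, and let $\tau=\varepsilon/(H\log A)$.

1. For $t=1,\dots,T$, obtain
$$\rho_t=\mathrm{Explore}\Big(m,\ R+\tilde e_{j-1}+\tfrac{16}t\textstyle\sum_{t'<t}b_{t'},\ 0,\ T\tau/t\Big).$$
Run $\rho_t$ for a batch of $m$ fresh independent episodes. At every step, compute $\hat e_t$ and $\hat v_t$ from this batch by (3), with $L=\zeta^4$. Set
$$b_t(z)=\varepsilon\Big(\frac m{dH}\frac{\hat v_t(z)}{\sigma(z)}+\zeta^3\,\mathbf 1\{\text{batch }t\text{ does not cover }z\}\Big).$$
2. Let $\alpha(z)$ be the fraction of the $T$ batches that do not cover $z$. Obtain $\rho'=\mathrm{Explore}(n,R+\tilde e_{j-1},16\alpha,0)$. From this call, set $w=u_{n+1}$ and $\check e=(\bar P_{n+1}V-c)\,\mathbf 1\{w<u\}$.
3. Set
$$\tilde e_j=\mathrm{clip}\Big(\tfrac1T\textstyle\sum_t\hat e_t+\alpha\check e;\ -2u-\sqrt{\varepsilon_0},\ 2u+\sqrt{\varepsilon_0}\Big).$$

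The algorithm stops after $K$ episodes in total.

## B Proof of Theorem 1

We may assume $K>N_0$, since otherwise the additive term bounds the regret. We analyze the last phase as if it were completed, which can only increase the regret. Then every $n_j\le4K$. Put $\delta=K^{-3}$.

### B.1 Structure of the Augmented MDP

Let $\mathbb P^\pi$ be the law of the trajectory under $\pi$, and let $\mathbb P^{\mathrm{unif}}$ be its law under uniformly random actions.

**Lemma 2.**

(a) $\mathbb P^\pi\le A^H\,\mathbb P^{\mathrm{unif}}$ for all $\pi$.

(b) For each $h$ there is a distribution $\nu_h$ with $\mathbb P^\pi(z_h=z)\le dA^{D+1}\nu_h(z)$ for all $\pi$ and $z$.

(c) For every $\pi$, $h$ and queue $q$, there is a policy under which $x_{h+1}$ has the law that $(s_{h+1},q)$ has under $\pi$.

*Proof.* Part (a) is immediate.

For (b) with $h\ge2$, Lemma 11 gives $d$ pairs $z^1,\dots,z^d$ at step $h-1$ such that $P(s'\mid z)\le\sum_lP(s'\mid z^l)$ for all $z$ at that step. Let $\nu_h$ draw the state from the average of these $d$ laws and the actions uniformly. For $h=1$ the state is fixed.

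For (c), choose $a_1,\dots,a_h$ as $\pi$ does and then play $q$. The actions in $q$ do not affect $s_{h+1}$. ∎

### B.2 Guarantees for Explore

Call a family of functions of $x$ *simple* if it is fixed before the call and has the following property. For every step and queue $q$, the functions $f(\cdot,q)$ have a $1/N$-net in supremum norm of log-size $O(d^2A\iota)$.

The function $W_k(\cdot,q)$ is determined by $A$ regression vectors and the two matrices $\zeta\bar\Lambda_k^{-1/2}$ and $\beta\Lambda_k^{-1/2}$. These parameters are bounded by a fixed power of $K$. So is the Lipschitz constant in these parameters, because clipping, minima and $\mathrm{smax}_\tau$ are $1$-Lipschitz. Hence all possible $W_k$ lie in a simple family bounded by $\bar U$. Likewise, the possible warm-up outputs $V$, $V^2$ and $U/H$ lie in a simple family bounded by $1$.

**Lemma 3.** Consider one call. Suppose $\mathbb E^\pi\bar U(x_h)^2\le\upsilon$ for all $\pi$ and $h$. Let $\mathcal F_1,\mathcal F_2$ be simple families bounded by $1$ and $\bar U$, respectively. With probability at least $1-\delta$, for all $k\le N+1$:

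(a) $|(\bar P_k-P)f|\le\zeta\|\phi\|_{\bar\Lambda_k^{-1}}$ for all $f\in\mathcal F_1$.

(b) $|(\hat P_k-P)f|\le\beta\|\phi\|_{\Lambda_k^{-1}}$ for all $f\in\mathcal F_2$.

(c) $\sum_{i\le N}\pi_i\big[\|\phi\|_{\Lambda_i^{-1}}\big]\le\zeta/2$ and $\sum_{i\le N}\pi_i[u_i^2]\le\zeta^3$.

*Proof.* Fix a step, a queue $q$ and a function $f$. Let $Z_i$ be $f(s_i',q)$ minus its conditional mean given the history up to that step. Each union bound below has log-size $O(d^2AH\iota)$, which is a small fraction of $\zeta$ when $C_0$ is large.

(a) The error is at most $\|\phi\|_{\bar\Lambda_k^{-1}}\big(\sqrt d+\|\sum_{i<k}\psi_iZ_i\|_{\bar\Lambda_k^{-1}}\big)$. Apply Lemma 9 with a union bound over steps, queues and the net. Passing to the net changes the last norm by at most $2$.

(b) The error is at most $\|\phi\|_{\Lambda_k^{-1}}(\sqrt d\,\zeta+Y)$, where
$$Y=\sup_{\|y\|_{\Lambda_k}\le1}\sum_{i<k}\lambda_i\langle\psi_i,y\rangle Z_i .$$
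Every such $y$ satisfies $\|y\|_2\le1$ and $|\lambda_i\langle\psi_i,y\rangle|\le\lambda_i\|\psi_i\|_{\Lambda_i^{-1}}\|y\|_{\Lambda_i}\le1$. Therefore
$$Y\le\sup_{\|y\|_2\le1}\sum_{i<k}\mathrm{clip}(\lambda_i\langle\psi_i,y\rangle;-1,1)\,Z_i .$$
For fixed $y$ and $f$, the summands are martingale differences bounded by $2\zeta$. Given the earlier episodes, the $i$th has variance at most $\mathbb E^{\pi_i}\bar U(s_{h+1},q)^2$. This is at most $\upsilon$ by Lemma 2(c). Apply Lemma 10 with a union bound over steps, queues, the net for $f$, and a $1/(N^2\zeta)$-net for $y$. The two nets change the sum by at most $4$. This gives $\sqrt d\,\zeta+Y\le\beta$.

(c) We have $\|\psi_i\|_{\Lambda_i^{-1}}\le1/N+\lambda_i\|\psi_i\|^2_{\Lambda_i^{-1}}$, and the last term is at most $1$. By Lemma 9, the sums of $\|\psi_i\|_{\Lambda_i^{-1}}$ and of $\|\psi_i\|^2_{\bar\Lambda_i^{-1}}$ over all episodes and steps are $O(dH\iota)$. Lemma 10 gives the same bound for the sums of their conditional expectations. ∎

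Let $\mathcal K(\pi)=\mathrm{KL}(\mathbb P^\pi\|\mathbb P^{\mathrm{unif}})\in[0,H\log A]$. For a reward $G$, put $F(\pi)=\pi[G]-\tau\mathcal K(\pi)$. Define the soft optimal values by $Q^*=G+PW^*$ and $W^*=\mathrm{smax}_\tau Q^*$.

For $\tau>0$, the policy $\pi^\circ\propto e^{Q^*/\tau}$ satisfies $\tau\log(A\pi^\circ(a\mid x))=Q^*(x,a)-W^*(x)$. Summing along a trajectory and taking expectations under $\pi$ gives
$$F(\pi)=W^*(x_1)-\tau\,\mathrm{KL}(\mathbb P^\pi\|\mathbb P^{\pi^\circ}).\tag{4}$$
In particular $\max F=W^*(x_1)$, which also holds for $\tau=0$. We write $F_k,Q_k^*,W_k^*$ for these objects when the reward is $G_k$.

**Lemma 4.** Suppose $|W_k^*|\le\bar U$ for all $k$. On the event of Lemma 3,
$$\sum_{k\le N}\big(\max F_k-F_k(\pi_k)\big)\le\zeta^2\sqrt{N\upsilon}+\zeta^3 .$$

*Proof.* Lemma 3(b) gives
$$G_k+PW_k\le Q_k\le G_k+PW_k+2\beta\|\phi\|_{\Lambda_k^{-1}}.$$
Suppose $W_k\ge W_k^*$ at the next step. Then $Q_k\ge Q_k^*$, so $\mathrm{smax}_\tau Q_k\ge W_k^*\ge-\bar U$. Hence $W_k^*\le W_k\le\mathrm{smax}_\tau Q_k$ at the current step, and by induction at all steps.

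Now $\mathrm{smax}_\tau Q_k(x)=\mathbb E_{a\sim\pi_k}[Q_k(x,a)-\tau\log(A\pi_k(a\mid x))]$. Unrolling along $\pi_k$ gives
$$\max F_k\le W_k(x_1)\le F_k(\pi_k)+2\beta\,\pi_k\big[\|\phi\|_{\Lambda_k^{-1}}\big].$$
Sum over $k$ and use Lemma 3(c). ∎

### B.3 The Warm-up

**Lemma 5.** With probability at least $1-\delta$, the warm-up has the following properties for all $\pi$.

(a) $|e|\le u$ and $\pi[u]\le\varepsilon_0$.

(b) Inequality (2) holds, and $\pi[\sigma\mathbf 1\{\sigma>\sigma_0\}]\le2/\sigma_0$.

(c) Every later call satisfies the hypothesis of Lemma 3. On the event of that lemma, a call in phase $j$ satisfies
$$\frac1N\sum_k\big(\max F_k-F_k(\pi_k)\big)\le\varepsilon_j/T.$$

*Proof.* The hypotheses of Lemmas 3 and 4 hold trivially for the warm-up call. We work on the event of Lemma 3.

(a) Lemma 3(a) and the clipping give $|e|\le u$. Since $u\le u_k$ for all $k$, Lemma 4, Lemma 3(c) and Cauchy–Schwarz give
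$$N_0\,\pi[u]\le\sum_k\pi_k[u_k]+\zeta^2H\sqrt{N_0}+\zeta^3\le\sqrt{N_0H\zeta^3}+\zeta^2H\sqrt{N_0}+\zeta^3\le\zeta^3\sqrt{N_0}.$$

(b) The left side of (2) equals $P(V^2)-c^2-2ce$. It is at most $g$ and at most $1$, which proves (2) and $g\ge0$. Since $0\le c\le V(x)\le1$, we have $V(x)^2-c^2\le2(V(x)-c)$. Therefore
$$g\le P(V^2)-c^2+4u\le\big(P(V^2)-V(x)^2\big)+2\big(V(x)-PV\big)+6u .$$
Telescoping gives $\pi[g]\le2V(x_1)-V(x_1)^2+6\varepsilon_0\le2$. Wherever $\sigma>\sigma_0$ we have $\sigma\le g/\sigma_0$, which proves the second claim.

(c) By Lemma 3(a), $\mathrm{clip}(\bar PU;0,H)$ is within $Hu$ of $PU$. Hence
$$\max_a(u+PU)\le U\le\max_a(3Hu+PU).\tag{5}$$
Follow $\pi$ until $x_h$ is reached, and then play the maximizers on the right of (5). Part (a) for this policy gives $\mathbb E^\pi U(x_h)\le3H\varepsilon_0$. As $U\le H$, we get $\mathbb E^\pi\bar U(x_h)^2=O(H^2\varepsilon_0)\le\upsilon$.

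By Lemma 1(b), the bonuses of phase $j$ satisfy
$$0\le b_t\le\varepsilon_j(4\sqrt H\zeta^4+\zeta^3)\le\zeta^6\varepsilon_j/H.\tag{6}$$
So every later call has $|G_k-R|\le20(u+\sqrt{\varepsilon_0})$, and its temperature times $\log A$ is at most $\sqrt{\varepsilon_0}$. Since $\max_aR(x,a)=0$, this yields
$$|W_k^*|\le\max_a(20u+P|W_k^*|)+21\sqrt{\varepsilon_0}.$$
By (5) and induction, $|W_k^*|\le20U+21(H-h+1)\sqrt{\varepsilon_0}\le\bar U$ at step $h$.

Lemma 4 now applies, with $N\ge m_j\ge1/\varepsilon_0$. It bounds the average error by
$$2\zeta^3\sqrt{\varepsilon_0/m_j}\le2\zeta^3\sqrt{\varepsilon_0T}\,\varepsilon_j\le\varepsilon_j/T.\qquad∎$$

From now on we condition on a warm-up with these properties.

### B.4 Proof of Lemma 1

We have $1\le\omega_i\le2\sqrt H$. So all the matrices $\Sigma(s')$ have the range of $\Sigma_0$, and $\Sigma(s')^\dagger\preceq\Sigma_0^\dagger$.

(a) Since $P(s'\mid z_i)=\mu(s')^\top\psi_i$, the conditional mean of $\hat e(z)$ is
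$$\sum_{s'}\mu(s')^\top\Big(\sum_i\omega_i(s')\psi_i\psi_i^\top\Big)\Sigma(s')^\dagger\phi(z)f_z(s')=\sum_{s'}\mu(s')^\top\phi(z)f_z(s')=e(z).$$

(b) Cauchy–Schwarz gives $|X_i(z)|\le2\sqrt H\,\|\psi_i\|_{\Sigma_0^\dagger}\sqrt{L/m}$. The leverages $\|\psi_i\|^2_{\Sigma_0^\dagger}$ are at most $1$ and sum to at most $d$.

(c) Define $\psi_0$ and $\omega_0$ from $z_0$ in the same way. Let $\bar\Sigma(s')$ and $\bar\Sigma_0$ be the two matrices with index $0$ included. If $z_0$ is covered, the Sherman–Morrison formula on the common range gives
$$\Sigma(s')^\dagger\psi_0=\big(1+\omega_0(s')\|\psi_0\|^2_{\Sigma(s')^\dagger}\big)\,\bar\Sigma(s')^\dagger\psi_0 .$$
The scalar factor is at most $1+2\sqrt HL/m\le2$. Also $f_{z_0}(s')^2/\sigma(z_0)\le\omega_0(s')$. Hence $\mathbb E[\hat v(z_0)/\sigma(z_0)\mid z_0,\dots,z_m]\le4Y_0$, where
$$Y_l=\sum_{i=0}^m\sum_{s'}P(s'\mid z_i)\,\omega_i(s')^2\,\omega_l(s')\big(\psi_i^\top\bar\Sigma(s')^\dagger\psi_l\big)^2 .$$
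Summing over $l$ rebuilds the matrix $\bar\Sigma(s')$:
$$\sum_{l=0}^mY_l=\sum_{i=0}^m\sum_{s'}P(s'\mid z_i)\,\omega_i(s')^2\|\psi_i\|^2_{\bar\Sigma(s')^\dagger}\le\sum_{i=0}^m\|\psi_i\|^2_{\bar\Sigma_0^\dagger}\sum_{s'}P(s'\mid z_i)\,\omega_i(s')^2 .$$
By (2) and $|f_{z_i}|\le1$, the inner sum is at most $1+2\sigma(z_i)+1\le4$. Thus $\sum_lY_l\le4d$. The $Y_l$ are identically distributed, so $\mathbb EY_0\le4d/m$.

If $z_0$ is not covered, its leverage $\|\psi_0\|^2_{\bar\Sigma_0^\dagger}$ is at least $L/(2m)$. Its expected leverage is at most $d/m$. Markov's inequality finishes the proof. ∎

### B.5 Estimation Error in One Phase

Fix a phase. Let $\bar b=\frac1T\sum_tb_t$ and $\xi=\frac1T\sum_t\hat e_t-(1-\alpha)e$.

**Lemma 6.** With probability at least $1-\delta$, for all $\pi$,
$$|\pi[\xi]|\le\pi[\bar b]+O(\varepsilon),\qquad \pi\big[(|\xi|-\sqrt{\varepsilon_0})_+\big]\le2\varepsilon .$$

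*Proof.* Let $\eta=\varepsilon n/(dH)=\sqrt{DH}\,\iota/\varepsilon$ and $v=T^{-2}\sum_t\hat v_t$. Then $\eta v/\sigma\le\bar b$. For $\chi\in\{\pm1\}$, define
$$M_\chi(z)=\exp\Big(\frac{\chi\eta\,\xi(z)}{\sigma(z)}-\frac{\eta^2v(z)}{\sigma(z)^2}\Big),\qquad\text{so that}\qquad\chi\xi\le\bar b+\frac\sigma\eta\log M_\chi .\tag{7}$$

We claim that $\mathbb E\prod_zM_\chi(z)\le1$ for any fixed set of pairs at distinct steps. Reveal the batches in order, and reveal each batch one step at a time across all its episodes. Given the past, the $m$ next states are independent.

By Lemma 1(b), each variable $y=\chi\eta X_i(z)/(T\sigma(z))$ satisfies
$$|y|\le2\varepsilon\sqrt{mL}\le2\sqrt{\zeta^6/T}\le1/2.$$
In this range $\exp(y-y^2)\le1+y$. So $\exp(y-\mathbb Ey-y^2)$ has conditional mean at most $1$, where $\mathbb Ey$ is the conditional mean of $y$. By Lemma 1(a), the product of all these factors is $\prod_zM_\chi(z)$. This proves the claim.

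By Markov's inequality, with probability at least $1-\delta$ the following hold for both signs and all $h$:
$$\mathbb E^{\mathrm{unif}}\prod_{h':\,\sigma(z_{h'})=\sigma_0}M_\chi(z_{h'})\le\frac{4H}\delta,\qquad\mathbb E_{z\sim\nu_h}M_\chi(z)\le\frac{4H}\delta .$$
The first bound, Lemma 2(a) and Jensen's inequality give
$$\pi\big[\mathbf 1\{\sigma=\sigma_0\}\log M_\chi\big]\le H\log A+\log(4H/\delta)=O(H\iota).$$
The second bound and Lemma 2(b) give $\pi[M_\chi]\le e^\Gamma$, where $\Gamma=\log(4H^2dA^{D+1}/\delta)=O(D\iota)$. Since $\log M\le\Gamma+Me^{-\Gamma}$, Lemma 5(b) gives
$$\pi\big[\mathbf 1\{\sigma>\sigma_0\}\,\sigma\log M_\chi\big]\le2\Gamma/\sigma_0+1 .$$
Substituting both estimates into (7),
$$\chi\,\pi[\xi]\le\pi[\bar b]+O\Big(\frac{\sigma_0H\iota+D\iota/\sigma_0}\eta\Big)=\pi[\bar b]+O(\varepsilon).$$

For the second claim, (7) also gives
$$|\xi|\le\bar b+\Gamma/\eta+(M_1+M_{-1})e^{-\Gamma}/\eta .$$
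By (6), the first two terms sum to at most $\sqrt{\varepsilon_0}$. Applying $\pi[\cdot]$ to the last term gives at most $2/\eta\le2\varepsilon$. ∎

### B.6 Exploration in One Phase

Following (1), let $\tilde J_j(\pi)=V(x_1)+\pi[R+\tilde e_j]$. In phase $j$, write $\tilde J=\tilde J_{j-1}$ and $\tilde\Delta(\pi)=\max\tilde J-\tilde J(\pi)$. Let $\rho$ be the uniform mixture of $\rho_1,\dots,\rho_T$.

**Lemma 7.** With probability at least $1-(T+2)\delta$, we have $|\check e-e|\le w$, and for all $\pi$,
$$16\,\pi[\bar b]+\tilde\Delta(\rho)\le\tilde\Delta(\pi)+O(\varepsilon),\tag{8}$$
$$16\,\pi[\alpha w]+\tfrac{15}{16}\tilde\Delta(\rho')\le\tilde\Delta(\pi)+O(\varepsilon).\tag{9}$$

*Proof.* We work on the events of Lemma 3 for the $T+1$ calls of the phase, with $\mathcal F_1=\{V\}$. Lemmas 3(a) and 5(a) give $|\check e-e|\le w$.

*Proof of (8).* By Lemma 1(c), the mean of $\rho_t[b_t]$ given everything before batch $t$ is at most $\varepsilon(16+2dH/\zeta)\le18\varepsilon$. By (6), the sum of $b_t$ along any trajectory lies in $[0,\zeta^6\varepsilon]$. Since $T=\zeta^{13}$, the Azuma–Hoeffding inequality gives, with probability at least $1-\delta$,
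$$\tfrac1T\textstyle\sum_t\rho_t[b_t]\le19\varepsilon.\tag{10}$$

Next we use a follow-the-regularized-leader argument. Define
$$\Phi_t(\pi)=t\tilde J(\pi)+16\sum_{t'<t}\pi[b_{t'}]-T\tau\mathcal K(\pi),\qquad\Psi_t=\max_\pi\big(\Phi_t(\pi)+16\pi[b_t]\big),$$
and $\Psi_0=0$. Up to an additive constant, $\Phi_t/t$ is the objective of the $t$th call. Since $\mathcal K$ is convex, Lemma 5(c) gives $\max\Phi_t-\Phi_t(\rho_t)\le\varepsilon$.

Let $y(\pi)$ be the total variation distance between $\mathbb P^\pi$ and the trajectory law of the maximizer of $\Phi_t$. We have $T\tau\ge\zeta^{12}\varepsilon$. So (4) and Pinsker's inequality give
$$\Phi_t(\pi)\le\max\Phi_t-2\zeta^{12}\varepsilon\,y(\pi)^2 .$$
In particular $y(\rho_t)\le\zeta^{-6}$, and therefore
$$\pi[b_t]\le\rho_t[b_t]+\zeta^6\varepsilon\,y(\pi)+\varepsilon.$$
Combine the last two displays and use $16s-2s^2\le32$ with $s=\zeta^6y(\pi)$. This gives
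$$\Psi_t\le\Phi_t(\rho_t)+16\rho_t[b_t]+49\varepsilon\le\Psi_{t-1}+\tilde J(\rho_t)+16\rho_t[b_t]+49\varepsilon .$$
Sum over $t$ and apply (10). On the other hand, $\Psi_T/T\ge\tilde J(\pi)+16\pi[\bar b]-\varepsilon$ for all $\pi$. Together these prove (8).

*Proof of (9).* In the last call we have $w\le u_k$ for all $k$. So Lemma 5(c) gives
$$\tilde J(\pi)+16\pi[\alpha w]\le\tilde J(\rho')+\frac{16}n\sum_k\pi_k[\alpha u_k]+\varepsilon .$$
By Cauchy–Schwarz, Lemma 3(c) and $n^{-1/2}\le\varepsilon$, the middle term is at most
$$16\varepsilon\sqrt{\zeta^3\rho'[\alpha]}\le\varepsilon\zeta^3\rho'[\alpha]+64\varepsilon\le\rho'[\bar b]+64\varepsilon .$$
Finally, (8) with $\pi=\rho'$ gives $\rho'[\bar b]\le\tilde\Delta(\rho')/16+O(\varepsilon)$. ∎

### B.7 Bounding Cumulative Regret

We have used at most $K^2$ events, each failing with probability at most $\delta$. Their failure adds at most $1$ to the normalized regret, so assume that all of them hold. We show by induction that, for an absolute constant $C_*\ge1$,
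$$|\tilde J_j(\pi)-J(\pi)|\le\tfrac14\Delta(\pi)+C_*\varepsilon_j\qquad\text{for all }\pi.\tag{11}$$
For $j=0$ this follows from (1) and Lemma 5(a).

Suppose (11) holds for $j-1$. Then $\max\tilde J_{j-1}$ is within $C_*\varepsilon_{j-1}=2C_*\varepsilon_j$ of $\max J$. Hence, in phase $j$,
$$\tfrac34\Delta(\pi)-4C_*\varepsilon_j\le\tilde\Delta(\pi)\le\tfrac54\Delta(\pi)+4C_*\varepsilon_j .\tag{12}$$
Before clipping, $\tilde e_j$ equals $e+\alpha(\check e-e)+\xi$. Since $|e+\alpha(\check e-e)|\le2u$, clipping moves it by at most $(|\xi|-\sqrt{\varepsilon_0})_+$. Lemmas 6 and 7 then give
$$|\tilde J_j(\pi)-J(\pi)|\le\pi[\bar b]+\pi[\alpha w]+O(\varepsilon_j)\le\tfrac18\tilde\Delta(\pi)+C_1\varepsilon_j ,$$
where $C_1$ is an absolute constant that does not depend on $C_*$. By (12), the right side is at most $\frac14\Delta(\pi)+(C_*/2+C_1)\varepsilon_j$. Taking $C_*\ge2C_1$ proves (11).

Now apply (8) and (9) to a maximizer of $\tilde J$, and use (12). This shows that $\Delta(\rho)$ and $\Delta(\rho')$ are $O(\varepsilon_j)$. The regret of phase $j$ is therefore
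$$2n_j\Delta(\rho)+n_j\Delta(\rho')=O\big((DH)^{1/4}\sqrt{dH\iota\,n_j}\big).$$
The lengths $n_j$ grow geometrically and are at most $4K$. Sum over the phases, add $N_0$ for the warm-up, and multiply by $H$ to undo the normalization. ∎

## C Proofs of Theorems 2 and 3

We return to the model of Section 3. Symbols introduced in this appendix are local to it.

### C.1 Construction of Hard Instances

Set
$$\ell=\lceil\tilde D/2\rceil,\qquad N=\lfloor H/(4\ell)\rfloor,\qquad G=\lceil\sqrt N\rceil,\qquad\gamma=\frac1{10G^2},$$
$$d'=\lfloor d/2\rfloor,\qquad L_1=\lfloor\tfrac12\log_2A\rfloor,\qquad L=\ell L_1,\qquad n=64L .$$

**Outcome probabilities.** Choose $u_1,\dots,u_G\in\{\pm1\}^{d_0}$, with $d_0=O(\log H)$, such that $\langle u_j,u_g\rangle\le d_0/2$ for $j\ne g$. Random vectors have this property with positive probability, by Hoeffding's inequality. Let
$$p(j\mid g)=\gamma+\frac1{4G}\Big(1-\frac{\langle u_j,u_g\rangle}{d_0}\Big).$$
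Then $p(g\mid g)=\gamma$, and $p(j\mid g)\ge1/(8G)$ for $j\neq g$. Moreover,
$$\sum_jp(j\mid g)\le1,\qquad\sum_j\frac1{p(j\mid g)}\le18G^2 .\tag{13}$$

**The code.** Let $w_0=\lceil L/16\rceil$. Choose $v_1,\dots,v_n\in\mathbb F_2^L$ so that no nonempty collection of at most $w_0$ of them sums to zero. The Gilbert–Varshamov greedy choice works, because each new vector must avoid at most
$$\sum_{w\le L/16}\binom nw\le(1024e)^{L/16}<2^L$$
sums. The codeword of a message $\mathbf m\in\mathbb F_2^L$ is $c(\mathbf m)=\big((-1)^{\langle v_i,\mathbf m\rangle}\big)_{i\in[n]}$. We split vectors in $\mathbb F_2^L$ into $\ell$ chunks of length $L_1$.

**Actions and arms.** An action consists of a flag, an index $x\in[d']$, a label $g\in[G]$ and a chunk in $\mathbb F_2^{L_1}$. This needs $2d'G\,2^{L_1}\le dH\sqrt A\le A$ actions, and the remaining actions are duplicates.

The episode starts with $N$ blocks of $2\ell$ steps each. An *arm* is a triple $e=(t,x,j)\in[\ell]\times[d']\times[G]$. The number of arms is $M=\ell d'G$, and $10\le M\le dH$. For each block $b$ and arm $e$ there is an unknown vector $\theta_{b,e}\in\{\pm1\}^n$.

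**Transitions.** The states are *ready*, *done*, *win*, *lose*, the triples $(j,i,y)$ and the pairs $(i,y)$, where $j\in[G]$, $i\in[n]$ and $y\in\{\pm1\}$. The initial state is *ready*. Fix $\varepsilon\le\gamma$. At step $t$ of block $b$ the transitions are as follows.

- The state *ready* is kept until the flag is set or $t=\ell$. At that step a *pull* occurs. If the action has index $x$ and label $g$, the next state is $(j,i,y)$ with probability
$$\frac1{2n}\big(p(j\mid g)+\varepsilon\,y\,\theta_{b,(t,x,j)}(i)\big),$$
and it is *done* with the remaining probability.
- The state $(j,i,y)$ moves to *done* if the action's label differs from $j$. Otherwise it behaves as $(i,y)$.
- The state $(i,y)$ is kept while $t\le\ell$. At step $t=\ell+t'$, the sign $y$ is flipped if the action's chunk has inner product $1$ with chunk $t'$ of $v_i$. After the update at $t=2\ell$, the next state is *win* if $y=1$ and *lose* otherwise.
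- The state *done* is kept, except that at $t=2\ell$ every transition into *done* leads to *ready* instead.
- The states *win* and *lose* are absorbing. States that cannot occur at a given step lead to *lose*.

Rewards are zero during the blocks. In the remaining $H'\ge H/2$ steps the state does not change. The reward per step is then $1$ at *win*, $1/2$ at *ready* and $0$ otherwise.

**Linearity.** Every transition other than a pull is known and deterministic, and leads to one of $2n+4$ states. We use the indicator of that state as the feature. The law of a pull is linear in $(1,u_g,\mathbf e_x)$, where $\mathbf e_x\in\mathbb R^{d'}$ is a coordinate vector, and we place this vector in separate coordinates. One more coordinate makes the reward linear as well. The dimension is $2n+d_0+d'+6$, which is at most $d$ when $C$ is large.

**The prior.** Independently for each block, choose a uniformly random *planted* arm $e_b^*$ and give it the codeword of a uniformly random message. Give all other arms independent uniform vectors.

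### C.2 The Planted Arm Is Hidden

**Lemma 8.** There is an absolute constant $c_1>0$ with the following property. Suppose the parameters of block $b$ are used in at most $K'$ pulls, and $\varepsilon\le c_1\sqrt{Mn/(K'G^2)}$. Then every arm $\hat e$ computed from the full transcript satisfies $\mathbb P(\hat e=e_b^*)\le1/3$.

*Proof.* Condition on the parameters of the other blocks and drop the index $b$. Let $\mathbb P_e$ be the law of the transcript when $e$ is planted. Let $\mathbb P_0$ be its law when all arms have uniform vectors.

The probability of each observed transition involves at most one coordinate of $\theta$. So under $\mathbb P_0$ the posterior of $\theta$ is a product measure. Let $\bar\theta_e\in[-1,1]^n$ be the posterior mean of $\theta_e$. Pinsker's inequality gives
$$\mathbb E_0\sum_e\|\bar\theta_e\|_2^2\le2I(\theta;\text{transcript}).$$
The mutual information is at most the average KL divergence from the transcript law given $\theta$ to the transcript law with $\varepsilon=0$. Each pull contributes at most its $\chi^2$-divergence, which is $\sum_j\varepsilon^2/p(j\mid g)$. By (13),
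$$\mathbb E_0\sum_e\|\bar\theta_e\|_2^2\le36K'\varepsilon^2G^2\le36c_1^2Mn .$$
Let $\mathcal E_e=\{\|\bar\theta_e\|_1\le w_0/20\}$. We have $\|\bar\theta_e\|_1^2\le n\|\bar\theta_e\|_2^2$ and $w_0\ge n/1024$. So for small $c_1$, Markov's inequality gives $\frac1M\sum_e\mathbb P_0(\mathcal E_e)\ge0.9$.

The density of a random codeword with respect to the uniform law is
$$\mathbb E_{\mathbf m}\prod_i\big(1+\theta_e(i)c_i(\mathbf m)\big)=\sum_{Y}\prod_{i\in Y}\theta_e(i),$$
where $Y$ ranges over the subsets of $[n]$ with $\sum_{i\in Y}v_i=0$. The likelihood ratio $d\mathbb P_e/d\mathbb P_0$ is the posterior mean of this density. Every nonempty $Y$ has more than $w_0$ elements, and $w!\ge(w/3)^w$. Hence, on $\mathcal E_e$,
$$\frac{d\mathbb P_e}{d\mathbb P_0}=\sum_Y\prod_{i\in Y}\bar\theta_e(i)\ge1-\sum_{w>w_0}\frac{\|\bar\theta_e\|_1^w}{w!}\ge1-\sum_{w\ge2}\Big(\frac3{20}\Big)^w\ge\frac56 .$$
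Thus $\mathbb P_e(\hat e\ne e)\ge\frac56\big(\mathbb P_0(\mathcal E_e)-\mathbb P_0(\hat e=e)\big)$. The average over $e$ is at least $\frac56(0.9-1/M)\ge2/3$. ∎

### C.3 Proof of Theorem 2

Set $\varepsilon=c_1\sqrt{Mn/(KG^2)}$, which is of order $c_1\ell\sqrt{d\log A/(KG)}$. We have $\ell^2G^3\le H^2$ and $K\ge dH^2\log A$. So $\varepsilon\le\gamma$ once $c_1$ is small enough.

Since $2\ell\le D+1$, no action of a block can depend on a state of that block other than the first. This is the only use of the delay. The actions of block $b$ determine the pull time $t$, the index $x$ and label $g$ at the pull, the label $j$ of the following action, and a message $\mathbf m_b$ formed by the last $\ell$ chunks. Put $e_b=(t,x,j)$.

Condition on these actions and on the event $\mathcal R_b$ that the block starts at *ready*. The block ends in *win* or *lose* with probability $p(j\mid g)\ge\gamma$. The probability of *win* minus that of *lose* is $\varepsilon\kappa_b$, where
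$$\kappa_b=\tfrac1n\langle\theta_{b,e_b},c(\mathbf m_b)\rangle .$$
Every policy therefore satisfies $\mathbb P(\mathcal R_b)\le(1-\gamma)^{b-1}$ and
$$J(\pi)=\frac{H'}2\Big(1+\varepsilon\sum_{b=1}^N\mathbb E[\mathbf 1_{\mathcal R_b}\kappa_b]\Big).$$
Consider the policy that always selects the planted arm, uses $g=j$ and sends the planted message. It achieves $\mathbb E[\mathbf 1_{\mathcal R_b}\kappa_b]=(1-\gamma)^{b-1}\ge0.9$.

Let $\mathcal B_b$ be the event that some non-planted arm $e$ of block $b$ has $\frac1n\langle\theta_{b,e},c(\mathbf m)\rangle>1/2$ for some $\mathbf m$. We have $M\le\sqrt A\le2^{2L}$, so Hoeffding's inequality gives $\mathbb P(\mathcal B_b)\le2^{3L}e^{-n/8}<0.01$. Also
$$\kappa_b\le\tfrac12\big(1+\mathbf 1\{e_b=e_b^*\}+\mathbf 1_{\mathcal B_b}\big).$$
Apply Lemma 8 with $K'=K$. In every episode and block, on average over the prior,
$$(1-\gamma)^{b-1}-\mathbb E[\mathbf 1_{\mathcal R_b}\kappa_b]\ge\tfrac12\big(0.9-\tfrac13-0.01\big)\ge\tfrac14 .\tag{14}$$
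Some instance therefore has regret at least $KNH\varepsilon/16$. Since $N\ell=\Omega(H)$ and $G=O(\sqrt{H/\tilde D})$, this is
$$\Omega\big(H^2\sqrt{dK\log A/G}\big)=\Omega\big((\tilde DH)^{1/4}\sqrt{dH^3K\log A}\big).\qquad∎$$

### C.4 Proof of Theorem 3

Use the same construction with $\ell=1$ and $N=\lceil H/2\rceil$, so that the blocks fill the episode. Let all blocks share one draw of the parameters. The state *ready* now always pulls, and the states *done* and $(j,i,y)$ always follow the rule for $t=2$. So the kernel and the features do not depend on the step.

At every step, give reward $1$ at *win*, $0$ at *lose* and $1/2$ elsewhere. Then
$$J(\pi)=\frac H2+\frac\varepsilon2\sum_b(H-2b)_+\,\mathbb E[\mathbf 1_{\mathcal R_b}\kappa_b].$$
Take $\varepsilon=c_1\sqrt{Mn/(KNG^2)}\le\gamma$ and apply Lemma 8 with $K'=KN$. Inequality (14) holds as before. The regret is $\Omega(KH^2\varepsilon)=\Omega(H^{5/4}\sqrt{dK\log A})$. ∎

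## D Auxiliary Lemmas

**Lemma 9** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11). Let $\Lambda_k=I+\sum_{i<k}\psi_i\psi_i^\top$. Then
$$\sum_{i<k}\big(1\wedge\|\psi_i\|^2_{\Lambda_i^{-1}}\big)\le2\log\det\Lambda_k.$$
Suppose also that the $\psi_i$ are predictable and that the $Z_i$ are conditionally $1$-sub-Gaussian martingale differences. Then with probability at least $1-\delta$, for all $k$,
$$\Big\|\sum_{i<k}\psi_iZ_i\Big\|^2_{\Lambda_k^{-1}}\le\log\det\Lambda_k+2\log(1/\delta).$$

**Lemma 10** (Freedman, 1975, and the multiplicative Chernoff bound for martingales). Let $Z_1,\dots,Z_N$ be martingale differences with $|Z_i|\le b$ and conditional variances at most $\upsilon$. With probability at least $1-\delta$, all their partial sums are at most
$$\sqrt{2N\upsilon\log(1/\delta)}+b\log(1/\delta).$$
If $Y_1,\dots,Y_N\in[0,b]$ are adapted, then with probability at least $1-\delta$,
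$$\sum_i\mathbb E[Y_i\mid\text{past}]\le2\sum_iY_i+2b\log(1/\delta).$$

**Lemma 11** (John's theorem; barycentric spanners, Awerbuch and Kleinberg, 2008). Let $\Phi\subset\mathbb R^d$ be finite. After an invertible linear map of its span, the convex hull of $\pm\Phi$ lies in the unit ball and contains the ball of radius $1/\sqrt d$ of that span. Moreover, there are $d$ elements of $\Phi$, not necessarily distinct, such that every element of $\Phi$ is a linear combination of them with coefficients in $[-1,1]$.
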